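\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\begin{document}
\title{Secure D2D Coded Caching with Square-Root Load on Almost All Sparse Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure device-to-device (D2D) caching, each user obtains one file from
the broadcasts of its neighbors and must learn nothing about the other
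files. We consider \(K\) users on an \(h\)-regular graph, \(N\) files, and
caches of \(M\) files. The lifting construction runs a separate caching
scheme at every sender. Its load has order \((K/h)(1+N/M)\), and it needs
more than one file of memory. We show that senders do polynomially better
by cancelling one another's interference. Suppose that a fixed fraction of
the \(r\)-tuples of each user's neighbors have no other common neighbor.
Then a secure load of order \((K/h)(1+(N/(M+1))^{1-1/r})\) is achievable
for every \(M\ge CN/h\), where \(C\) is a constant. The condition holds
with \(r=2\) for graphs without four-cycles and for almost all graphs of a
fixed degree. Under this condition the least feasible memory over all codes
has order \(N/h\), which can be far below one file. On an explicit family
of graphs for each \(r\), the load is order-optimal over all codes. On
almost all graphs of a fixed degree, with \(N\ge K\) and
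\(CN/h\le M\le N\), the load \((K/h)\sqrt{N/M}\) is order-optimal among
linear schemes that cache individual file shares, decode them as
independent symbols, and use each share in at most \(K/(4h^2)\) broadcasts.
\end{abstract}

\section{Introduction}

A secure D2D caching network has no server during delivery. Each user
broadcasts a function of its cache to its neighbors. What a user stores
and hears must determine its requested file and be independent of the rest
of the library. We ask how much memory and traffic this takes when each
user has \(h\) neighbors.

Coded caching saves traffic by combining several requests in one
transmission \cite{MAN,JCM}. Fang, Liu, and Kang \cite{FLK} brought this
gain to secure networks with limited connectivity by \emph{lifting}. They
give every sender a share of each file and let it run its own shared-link
scheme. For \(M\le N\), a transmission then serves about \(hM/N\) users,
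the number of library copies held by its listeners. They proved that this
is optimal within a factor \(15\) on a cycle when \(N\ge K\). Their
construction works on every regular graph, so it is natural to ask whether
\(hM/N\) is the gain that limited connectivity allows. We show that on
almost all sparse regular graphs a gain of order \(h\sqrt{M/N}\) is
achievable.

The construction makes two neighbors of a user cooperate. One of them, the
\emph{helper}, stores a fraction \(1/q\) of a share library. The other, the
\emph{source}, multicasts as though the user had cached everything that the
helper stores. This costs about \(q\) units. The user cannot remove the
interference from this signal, but the helper can compute it. The helper
sends each of its users the required interference by a second coded
multicast. This costs about \(p\) units when each user caches a fraction
\(1/p\) of the helper's content. The cache fractions multiply to \(1/(pq)\),
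while the loads add to \(p+q\).

The converse on a typical graph needs a different tool from block counting,
because the users of a small block hear nearly disjoint sets of senders.
We follow a single share through the network. Every broadcast that carries
it creates interference, which must be removed by a cache or by another
broadcast. Expansion limits how far these cancellations can reach.

\subsection{Contributions and Main Results}

Let \(R\) be the peak sum load in file units. Call a graph
\((r,\beta)\)-separated if, for each user, a fraction \(\beta\) of the
\(r\)-tuples of its neighbors have no other common neighbor. The constants
below depend only on \(r\) and \(\beta\).

\emph{Cooperative secure delivery.}
On every such graph, Theorem~\ref{thm:ach} achieves
\[
R\le C\,\frac Kh\left(1+\Big(\frac{N}{M+1}\Big)^{1-1/r}\right),
\qquad M\ge \frac{CN}{h}.
\]
For \(r=2\), \(N\ge K\), and \(M\) of order \(N/h\), the load falls from
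order \(K\) under lifting to order \(K/\sqrt h\).

\emph{Converses for all codes.}
Theorem~\ref{thm:all} shows that the least feasible memory of every
separated graph has order \(N/h\). Secrecy therefore needs no additive file
of key memory on these graphs. The theorem also gives, for each \(r\),
separated graphs on which the load above is optimal within a constant
factor.

\emph{A square-root law on almost all graphs.}
Theorems~\ref{thm:exp} and~\ref{thm:random} treat linear schemes that
operate on individual file shares, with \(N\ge K\) and \(CN/h\le M\le N\).
On almost all graphs of a fixed degree, a scheme whose senders use only
requests within two hops improves on lifting by at most a factor
\(O(\log h)\). Three hops give load \(O((K/h)\sqrt{N/M})\). No larger
number of hops up to \(\log_h(K/8)-2\) improves this order. We do not prove
these lower bounds for unrestricted codes.

\subsection{Related Work}

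File secrecy was introduced for the shared link by Ravindrakumar
\emph{et al.} \cite{PCC}, whose private coded caching (PCC) scheme uses
secret sharing and keys. In that model every user needs at least one file
of memory \cite{PCC}, and both endpoints of the tradeoff are known
\cite{FLKend}. Zewail and Yener treated fully connected D2D networks
\cite{ZY}. The closest work is \cite{FLK}, whose model and outer
secret-sharing layer we adopt. Lifting has also been applied to secure
multi-access caching \cite{FLLK}.

Users of a combination network also hear several transmitters. Zewail and
Yener decompose such a network into separate multicast networks
\cite{ZYcomb}. Wan \emph{et al.} eliminate interference across relays when
\(M\le N/K\) \cite{WTJP}. In our scheme the interference is itself delivered
by coded caching. This step uses the observation of \cite{WSJTC} that
caches can serve requests for linear functions at no extra load. Both of
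our multicasts use a \(q\)-ary packet indexing of the kind found in
\cite{PDA}.

The idea of obtaining secrecy from a second sender comes from amortized
conditional disclosure of secrets \cite{AARV,AA}. Our converse on expanders
uses the unique-neighbor argument for expander codes \cite{SS} and a closure
process from bootstrap percolation \cite{CFKR}.

\subsection{Comparison with the Cycle}

Neither improvement is possible on the cycle of \cite{FLK}. For the load,
this is their factor-\(15\) theorem. For the memory, let two consecutive
users request different files. The first user's file is independent of the
second user's view. It is determined by that view and two more caches: the
first user's, and that of the one sender which only the first user hears.
Hence \(M\ge1/2\) for every \(N\ge2\) and every \(h\). Some hypothesis on
the overlap of neighborhoods is therefore necessary.

\section{System Model}

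\subsection{Secure D2D Model on a Regular Graph}

Write \([n]=\{1,\ldots,n\}\). The users are the vertices \([K]\) of a simple
\(h\)-regular graph \(G\), with \(h\ge2\). Let \(\Gamma(u)\) be the set of
neighbors of \(u\), and let \(\Gamma(\cJ)=\bigcup_{k\in\cJ}\Gamma(k)\). The
library consists of \(N\ge2\) independent uniform files \(W_1,\ldots,W_N\),
each of entropy \(F\).

A trusted server knows \(G\). Using private randomness, it fills caches
\(Z_u\) with \(H(Z_u)\le MF\). A public demand \(\bd\in[N]^K\) is then
announced. Each user \(k\) broadcasts \(X_k^{\bd}\), a function of
\((Z_k,\bd)\), to \(\Gamma(k)\). The view of user \(u\) is
\(V_u^{\bd}=(Z_u,(X_k^{\bd})_{k\in\Gamma(u)})\). A secure scheme of load
\(R\) satisfies, for all \(\bd\) and \(u\),
\begin{align}
&\textstyle\sum_{k}H(X_k^{\bd})\le RF,\qquad
H(W_{d_u}\mid V_u^{\bd})=0,\nonumber\\
&I(W_{[N]\setminus\{d_u\}};V_u^{\bd})=0.\label{eq:sec}
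\end{align}
Let \(R^\star_{\rm sec}(G,M)\) be the infimum of \(R\) over all secure
schemes and file sizes. Let \(M_{\min}(G)\) be the infimum of the values of
\(M\) for which a secure scheme exists.

The PCC lift of \cite{FLK} gives the points
\begin{equation}
\Big(\frac{Nt}{h+1-t}+1+\frac1t,\ \frac Kt\Big),\quad t\in[h-1],
\label{eq:lift}
\end{equation}
and \((Nh,K/h)\). These points and their convex combinations satisfy
\begin{equation}
M>1,\qquad R\ge\frac{K}{h+1}\Big(1+\frac NM\Big).
\label{eq:liftlb}
\end{equation}

\subsection{Share-Based Linear Schemes}

Theorems~\ref{thm:exp} and~\ref{thm:random} concern the following class.
Here a file consists of \(F\) symbols of a finite field \(\FF\).

\begin{definition}[Share-based linear scheme]
\label{def:class}
Each file \(W_n\) is encoded separately, possibly at random, into a vector
\(S_n\) over \(\FF\), whose entries are called shares. Keys are linear forms
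in a random vector independent of the shares. Each cache is a list of at
most \(MF\) shares and keys. For each demand, \(X_k^{\bd}\) is a vector of
\(\rho_k\) linear forms in \(Z_k\), with \(\sum_k\rho_k\le RF\). User \(u\)
has matrices \(A_{uk}\), \(B_u\), and \(\Phi_u\), each with \(F\) rows, such
that \(\Phi_u\) has rank \(F\) and
\begin{equation}
\sum_{k\in\Gamma(u)}A_{uk}X_k^{\bd}+B_uZ_u=\Phi_uS_{d_u}
\label{eq:dec}
\end{equation}
for arbitrary values of the shares and of the key vector. All delivery and
decoding maps may depend on \(\bd\).

The scheme is \emph{\(\ell\)-hop} if \(X_k^{\bd}\) involves only keys and
shares of files requested within distance \(\ell\) of \(k\). It is
\emph{local} if, whenever the requests are distinct, each share enters at
most \(K/(4h^2)\) of the \(K\) broadcasts.
\end{definition}

Equation~\eqref{eq:dec} says that delivery treats the outer code as a black
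box. The class contains every scheme with uncoded placement and linear
delivery, and it contains the PCC lift. The field and the subpacketization
are arbitrary. A ball of radius \(\ell\) has at most \(2h^\ell\) vertices,
so an \(\ell\)-hop scheme is local when \(K\ge8h^{\ell+2}\).

\section{Main Secure Results}

\begin{definition}[Separated graph]
Let \(r\ge2\) and \(0<\beta\le1\). An ordered \(r\)-tuple of distinct users
\emph{identifies} \(u\) if \(u\) is their only common neighbor. The graph is
\((r,\beta)\)-separated if every user is identified by at least
\(\beta h^r\) tuples.
\end{definition}

\subsection{Cooperative Secure Delivery}

\begin{theorem}[Load on separated graphs]
\label{thm:ach}
There is a constant \(C=C(r,\beta)\) such that, for every
\((r,\beta)\)-separated graph, every \(N\ge2\), and every \(M\ge CN/h\),
\begin{equation}
R^\star_{\rm sec}(G,M)\le
C\,\frac Kh\left(1+\Big(\frac N{M+1}\Big)^{1-1/r}\right).
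\label{eq:main}
\end{equation}
The bound is attained by a share-based linear scheme, which is three-hop
if also \(M\ge C\).
\end{theorem}

\begin{remark}[Graphs covered]
A graph without four-cycles is \((2,1/2)\)-separated. More generally,
suppose that any two users have at most \(h^{1-\epsilon}\) common neighbors.
Since \(\sum_{v\ne u}|\Gamma(u)\cap\Gamma(v)|<h^2\), a tuple of \(r\)
independent uniform neighbors fails to identify \(u\) with probability at
most \(r^2/h+h^{1-\epsilon(r-1)}\). For large \(h\), the graph is therefore
\((r,1/2)\)-separated with \(r=\lfloor1/\epsilon\rfloor+2\).
\end{remark}

\subsection{Converses and Optimality Guarantees}

\begin{theorem}[Converse for all codes]
\label{thm:all}
(a) On every \(h\)-regular graph, every secure scheme has
\(M\ge(N-1)/h\) and \(R\ge K/h\).

(b) For all integers \(w\ge r\ge2\), there is an
\((r,r!/(2r^r))\)-separated graph \(G_{r,w}\) of degree \(h=rw^{r-1}\) on
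which every secure scheme has
\[
R\ge2^{-r-5}\,\frac Kh\left(1+\Big(\frac N{M+1}\Big)^{1-1/r}\right).
\]
\end{theorem}

The proof is a cut-set argument in the manner of \cite{MAN,FLK}. It is given
in Appendix~\ref{app:all}. The two theorems have an immediate consequence.

\begin{corollary}[Least feasible memory]
Every \((r,\beta)\)-separated graph satisfies
\[
(N-1)/h\le M_{\min}(G)\le CN/h.
\]
On \(G_{r,w}\), the bound \eqref{eq:main} is tight for all \(N\ge2\) and
\(M\ge CN/h\), within a factor depending only on \(r\).
\end{corollary}

Call \(G\) \emph{expanding} if \(K\ge4h^2\) and, for every integer \(\tau\)
with \(8+4\ln h\le\tau\le h\),
\begin{equation}
|\Gamma(\cJ)|\ge(h-\tau)|\cJ|
\quad\text{whenever}\quad
|\cJ|\le j_\tau:=\frac{\tau K}{50h^2}.
\label{eq:exp}
\end{equation}

\begin{theorem}[Converse on expanding graphs]
\label{thm:exp}
Let \(G\) be expanding and \(N\ge K\). Every secure local share-based linear
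scheme has
\[
R\ge\frac{K}{128h}\sqrt{\frac NM}.
\]
\end{theorem}

\begin{theorem}[Square-root law on almost all graphs]
\label{thm:random}
There is an absolute constant \(C\) with the following property. Fix
\(h\ge3\), and let \(G\) be a uniformly random \(h\)-regular graph on
\([K]\), with \(hK\) even. With probability tending to one as
\(K\to\infty\), the following hold for all \(N\ge K\) and
\(CN/h\le M\le N\).

(a) The least load \(R\) of a secure local share-based linear scheme
satisfies
\[
\frac{K}{128h}\sqrt{\frac NM}\le R\le\frac{CK}{h}\sqrt{\frac NM},
\]
and a three-hop scheme attains the upper bound.

(b) Every secure two-hop share-based linear scheme has
\[
R\ge\frac{1}{66\Lambda}\cdot\frac Kh\cdot\frac NM,
\qquad \Lambda:=24+8\ln h.
\]
\end{theorem}

Section~\ref{sec:ach} proves Theorem~\ref{thm:ach}.
Section~\ref{sec:conv} proves Theorems~\ref{thm:exp} and~\ref{thm:random}.

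\section{Cooperative Secure Delivery by Sources and Helpers}
\label{sec:ach}

Put \(m=r-1\), and fix integers \(q\ge2\) and \(p\ge1\). Each user will be
served by one source and \(m\) helpers. The square-root case is \(m=1\).

\subsection{Role Patterns and Outer Sharing}

A \emph{pattern} makes each user a source, a helper of one type
\(i\in[m]\), or idle. The first \(r\) options are called roles. In a given
pattern, user \(u\) is \emph{exposed} if one of the following holds:
\begin{itemize}
\item \(u\) has a role;
\item \(u\) has at least two source neighbors;
\item \(u\) has neighbors in all \(r\) roles, including two helpers of the
same type.
\end{itemize}
A user that is not exposed and has neighbors in all roles has exactly one
source neighbor \(y_0(u)\) and exactly one helper neighbor \(y_i(u)\) of each
type. Such a user is \emph{served} if \((y_0(u),\ldots,y_m(u))\)
identifies it.

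Let \(\Theta\) be a finite list of patterns. A \emph{position} is a triple
\((\theta,\alpha,\omega)\in\Theta\times\ZZ_q^K\times\ZZ_p^K\). The
coordinates of \(\alpha\) and \(\omega\) are indexed by users, and \(e_u\)
denotes a unit vector. Each pattern has \(T_0=q^Kp^K\) positions, and there
are \(T=|\Theta|T_0\) in all.

We use a ramp code \cite{BM} over a field with more than \(T\) elements. For
each file, form a polynomial whose lowest \(z\) coefficients are fresh
uniform pads and whose next \(F\) coefficients are the file. Its values at
\(T\) distinct points are the shares \(S_n(\theta,\alpha,\omega)\). Any
\(z\) shares are independent of the file, and any \(z+F\) determine it.

Let \(\mathcal C=(\ZZ_q\setminus\{0\})^m\) and \(Q=|\mathcal C|=(q-1)^m\).
For each position, each \(i\in[m]\), and each \(c\in\mathcal C\), draw an
independent uniform key \(\kappa_i(\theta,c,\alpha,\omega)\). Caches and
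broadcasts are concatenated over patterns. We describe one pattern and omit
\(\theta\).

\subsection{Placement and Delivery}

Every source stores all shares and keys of the pattern. In particular, all
sources use the same keys. A helper \(y\) of type \(i\) stores
\[
\cL_y=\big\{S_n(\alpha,\omega),\ \kappa_i(c,\alpha,\omega):
\ \alpha_y=0\big\},
\]
where \(n\), \(c\), and \(\omega\) are unrestricted. The part of \(\cL_y\)
with a given \(\omega\) is called its \emph{slice} at \(\omega\).

\emph{Source broadcasts.}
For a served user \(v\), put
\[
\cA_v=\{\alpha:\alpha_{y_i(v)}=0\ \forall i\in[m]\},\qquad
c^v=\sum_{i=1}^mc_ie_{y_i(v)}.
\]
Let \(\cU_k(\alpha)\) be the set of served users \(v\) with \(y_0(v)=k\) and
\(\alpha\in\cA_v\). For all \(c,\alpha,\omega\), source \(k\) broadcasts
\begin{equation}
\begin{aligned}
X_k(c,\alpha,\omega)&=\sum_{i=1}^m\kappa_i(c,\alpha,\omega)\\
&\quad+\sum_{v\in\cU_k(\alpha)}S_{d_v}(\alpha+c^v,\omega).
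\end{aligned}
\label{eq:source}
\end{equation}

Let \(u\) and \(v\) be distinct members of \(\cU_k(\alpha)\). The tuple of
\(v\) identifies \(v\), so \(y_i(v)\ne y_i(u)\) for some \(i\in[m]\). Let
\(\iota(u,v)\) be the least such \(i\). For this \(i\), the user \(y_i(u)\)
is none of the helpers of \(v\), and hence
\begin{equation}
(\alpha+c^v)_{y_i(u)}=0.
\label{eq:inside}
\end{equation}
The term intended for \(v\) thus lies in \(\cL_{y_i(u)}\). For a served user
\(u\) with source \(k\), and for \(\alpha\in\cA_u\), define
\[
I_{u,i}(c,\alpha,\omega)=\kappa_i(c,\alpha,\omega)
+\!\!\sum_{\substack{v\in\cU_k(\alpha)\setminus\{u\}\\ \iota(u,v)=i}}\!\!
S_{d_v}(\alpha+c^v,\omega).
\]
Then
\begin{equation}
X_k(c,\alpha,\omega)-\sum_{i=1}^mI_{u,i}(c,\alpha,\omega)
=S_{d_u}(\alpha+c^u,\omega).
\label{eq:cancel}
\end{equation}
List the values \(I_{u,i}(c,\alpha,\omega)\), for \(c\in\mathcal C\) and
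\(\alpha\in\cA_u\), in a fixed order as a vector \(I_{u,i}(\omega)\). Its
length \(Qq^{K-m}\) is the same for all served users. By
\eqref{eq:inside}, it is a linear function of the slice of
\(\cL_{y_i(u)}\) at \(\omega\).

\emph{Helper broadcasts.}
There are two modes. In \emph{direct mode}, idle users store nothing and
each helper \(y\) broadcasts \(\cL_y\). In \emph{coded mode}, a served user
\(u\) stores all slices with \(\omega_u=0\) of
\(\cL_{y_1(u)},\ldots,\cL_{y_m(u)}\). For all \(\omega\) and
\(t\in\ZZ_p\setminus\{0\}\), a helper \(y\) of type \(i\) then broadcasts
\begin{equation}
X_y(t,\omega)=
\sum_{\substack{u\ \text{served}\\ y_i(u)=y,\ \omega_u=0}}
I_{u,i}(\omega+te_u).
\label{eq:helper}
\end{equation}
A share of \(W_{d_v}\) enters \eqref{eq:helper} only through a path
\(y,u,k,v\). Coded mode is therefore three-hop.

\begin{lemma}[Recovery]
\label{lem:rec}
In either mode, a served user recovers a fraction \((1-1/q)^m\) of the
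pattern's shares of its requested file.
\end{lemma}

\begin{IEEEproof}
We first show that \(u\) obtains every \(I_{u,i}(\omega)\). This is clear in
direct mode. In coded mode, let \(\omega_u=0\). User \(u\) computes
\(I_{u,i}(\omega)\) from its cache. For \(u'\ne u\), it also holds the slice
at \(\omega+te_{u'}\), so it can compute the term of \(u'\) in
\eqref{eq:helper}. Subtraction leaves \(I_{u,i}(\omega+te_u)\) for each
\(t\ne0\).

Now apply \eqref{eq:cancel}. As \(c\) and \(\alpha\in\cA_u\) vary,
\(\alpha+c^u\) runs through all vectors that are nonzero at the \(m\)
helpers of \(u\).
\end{IEEEproof}

In units of \(T_0\) symbols, one pattern costs at most the following.
\begin{equation}
\begin{array}{l|c|c}
 &\text{stores}&\text{sends}\\ \hline
\text{source}&N+mQ&Q\\
\text{helper, coded}&(N+Q)/q&(p-1)Q/q^m\\
\text{helper, direct}&(N+Q)/q&(N+Q)/q\\
\text{served, coded}&m(N+Q)/(pq)&0
\end{array}
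\label{eq:cost}
\end{equation}

\subsection{Joint Secrecy}

Let \(\cE_u\) consist of all positions of the patterns in which \(u\) is
exposed, together with every position \((\theta,\alpha,\omega)\) such that
\(\alpha_y=0\) for some helper neighbor \(y\) of \(u\) in \(\theta\).

\begin{lemma}[Secrecy of the complete view]
\label{lem:sec}
If \(|\cE_u|\le z\), then \eqref{eq:sec} holds for user \(u\), for every
demand and in either mode.
\end{lemma}

\begin{IEEEproof}
Let \(Y\) consist of all shares of \(W_{d_u}\) and the shares of the other
files at the positions in \(\cE_u\). Files are shared independently and
\(|\cE_u|\le z\), so \(Y\) is independent of \(W_{[N]\setminus\{d_u\}}\). It
suffices to show that the law of the view, given all shares, depends only on
\(Y\). Different patterns use independent keys, so we may consider one
pattern.

If \(u\) is exposed, all shares of the pattern belong to \(Y\), and the claim
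holds. Suppose that \(u\) is not exposed. Give it \(\cL_y\) for every helper
neighbor \(y\). These sets consist of keys and of shares in \(Y\). They
determine the cache of \(u\) and all helper broadcasts that it hears. What
remains is the broadcast of at most one source \(k\). We divide the entries
\(X_k(c,\alpha,\omega)\) into two groups.

In the first group, there is a type \(i\) such that no type-\(i\) neighbor
\(y\) of \(u\) has \(\alpha_y=0\). The key \(\kappa_i(c,\alpha,\omega)\) was
then not given to \(u\), and it occurs in no other entry of \(X_k\). These
entries are jointly uniform, given all shares and all the given keys.

In the second group, \(u\) has neighbors in all roles. It therefore has
exactly one helper \(y_i(u)\) of each type, and \(\alpha_{y_i(u)}=0\) for all
\(i\). All keys in the entry were given to \(u\). A term with \(v=u\) is a
share of \(W_{d_u}\). A term with \(v\ne u\) satisfies \eqref{eq:inside} for
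some \(i\), whether or not \(u\) is served, because the tuple of \(v\)
identifies \(v\). Its position lies in \(\cE_u\). Each entry of this group
is thus a function of \(Y\) and the given keys.
\end{IEEEproof}

\subsection{Choice of Patterns and Resource Accounting}

A user may learn all shares of the patterns in which it is exposed. We make
roles rare, so that a user is served more often than it is exposed.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
We may decrease \(\beta\) to a rational number. Put
\begin{gather*}
b=\frac{\beta}{8m},\qquad a=\frac{\beta b^m}{8},\qquad \sigma=\beta ab^m,\\
q_0=\lceil3m/\sigma\rceil,\qquad C_0=4m/\sigma,\qquad C_1=4C_0q_0^m.
\end{gather*}
Note that \(a+mb\le m(a+b)\le1/4\). Assume \(M\ge C_1N/h\).

\emph{Small degree.}
If \(h<16/\sigma\), then \(M\ge N/h+2\), and we use the point \(t=1\) of
\eqref{eq:lift}. In that scheme each user stores one share of every file,
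from a ramp code with \(z=1\) and \(F=h\). It sends each neighbor the
requested share under a one-time pad known only to the two of them. The
scheme is one-hop and has load \(K\le(16/\sigma)K/h\). From now on, let
\(h\ge16/\sigma\) and \(q\ge q_0\).

\emph{Patterns.}
Let each user independently be a source with probability \(a/h\) and a
helper of each type with probability \(b/h\). These probabilities are
rational, so some finite list \(\Theta\) has exactly this distribution.
Repeat the list so that \(\sigma T/4\) is an integer.

User \(u\) is served when an identifying tuple takes the \(r\) roles in
order, while \(u\) and its other neighbors are idle. These events are
disjoint. Hence
\[
\Pr(u\text{ served})\ge
\beta ab^m\Big(1-\frac{a+mb}{h}\Big)^{h}\ge\frac{3\sigma}{4}.
\]
A union bound over the three ways of being exposed gives
\[
\Pr(u\text{ exposed})\le\frac1h+\frac{a^2}{2}+\frac{mab^{m+1}}{2}
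\le\frac{3\sigma}{16}.
\]
On average \(u\) has \(mb\) helper neighbors, so
\[
|\cE_u|\le\Big(\frac{3\sigma}{16}+\frac{mb}{q}\Big)T\le\frac{\sigma T}{4}.
\]
By Lemma~\ref{lem:rec}, it recovers at least
\((3\sigma/4)(1-m/q)T\ge\sigma T/2\) requested shares. The choice
\(z=F=\sigma T/4\) therefore gives both recovery and secrecy.

\emph{Resources.}
Averaging \eqref{eq:cost} over the patterns and dividing by \(F\) bounds the
memory \(M'\) and load \(R'\) of the scheme. In coded mode,
\[
M'\le C_0(N+q^m)\Big(\frac1h+\frac1{pq}\Big),\quad
R'\le C_0\frac Kh(q^m+p).
\]
In direct mode,
\[
M'\le C_0\frac{N+q^m}{h},\qquad
R'\le C_0\frac Kh\Big(q^m+\frac Nq\Big).
\]
Both choices below have \(q\le q_0N^{1/r}\), so that
\[
C_0(N+q^m)/h\le2C_0q_0^mN/h\le M/2.
\]

If \(M\ge C_1\), use coded mode with
\[
q=\max\{q_0,\lceil(4C_0N/M)^{1/r}\rceil\},\qquad p=q^m.
\]
Then \(C_0N/(pq)\le M/4\) and \(C_0q^m/(pq)\le C_0\le M/4\), so \(M'\le M\).
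The load is at most \(2C_0q^mK/h\). Since \(N/M\le2N/(M+1)\), this gives
\eqref{eq:main}.

If \(M<C_1\), use direct mode with \(p=1\) and
\(q=\max\{q_0,\lceil N^{1/r}\rceil\}\). Then \(M'\le M\), and the load is at
most \(C_0(q_0^m+1)N^{1-1/r}K/h\). Since \(N\le(C_1+1)N/(M+1)\), this also
gives \eqref{eq:main}.
\end{IEEEproof}

The constants in this proof are large. A graph with more structure allows a
better list of patterns, and the gain then appears at moderate degree.

\begin{example}[A network of degree \(101\)]
Let the users be the pairs \((i,x)\), where \(i\in[102]\) is a color and
\(x\) is a binary vector indexed by the unordered pairs of colors. Join
\((i,x)\) to \((j,x+e_{\{i,j\}})\) for every \(j\ne i\). This graph has no
four-cycle, and each user has one neighbor of every other color.

Take \(m=1\), \(p=q=10\), and coded mode. Use one pattern for each ordered
pair of distinct colors, with the first color as sources and the second as
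helpers. Every idle user is served. In units of \(T/102\) symbols, a user
recovers \(90\) requested shares, and \(|\cE_u|=2+10=12\). Thus we may take
\(z=12\) and \(F=78\) in these units. By \eqref{eq:cost}, each user stores
\(2.1(N+9)\) units and sends \(17.1\), so
\[
(M,R)=\Big(\frac{7(N+9)}{260},\ \frac{57K}{260}\Big).
\]
The load is below \(0.22K\). By \eqref{eq:liftlb}, the PCC lift needs more
than \(0.37K\) at the same memory when \(N\) is large.
\end{example}

\section{Converse on Expanding Networks and the Square-Root Law}
\label{sec:conv}

Fix a share-based linear scheme, and let \(\cH_{n,x}\) be the set of users
that cache share \(x\) of file \(n\). Then
\begin{equation}
\sum_{n,x}|\cH_{n,x}|\le KMF.
\label{eq:holders}
\end{equation}

\subsection{Removing Signals That Few Users Read}

The first lemma sets aside every signal dimension that at most \(g\)
decoders use. Each remaining dimension affects many users, and they must
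all cancel the shares that it carries for others.

\begin{lemma}[Pruning]
\label{lem:prune}
Fix distinct requests and an integer \(g\ge1\). There are subspaces
\(U_v\subseteq\FF^F\) with \(\sum_v\dim U_v\le gRF\) that have the following
property. For each user \(v\) and each share \(x\) of \(W_{d_v}\), write
\(\cH=\cH_{d_v,x}\). There is a set \(\cJ\) of senders, all of whose
broadcasts involve this share, such that:
\begin{enumerate}
\item[(i)] every \(k\in\cJ\) has more than \(g\) neighbors that lie in
\(\cH\cup\{v\}\) or have a second neighbor in \(\cJ\);
\item[(ii)] if \(v\notin\cH\cup\Gamma(\cJ)\), then column \(x\) of
\(\Phi_v\) lies in \(U_v\).
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We build subspaces \(P_k\subseteq\FF^{\rho_k}\), initially zero, and maintain
\(U_u=\sum_{k\in\Gamma(u)}A_{uk}P_k\). Suppose that some \(\xi\notin P_k\)
has \(A_{uk}\xi\notin U_u\) for at most \(g\) neighbors \(u\) of \(k\). Then
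adjoin \(\xi\) to \(P_k\). This raises \(\sum_u\dim U_u\) by at most \(g\),
and it can happen at most \(\sum_k\rho_k\le RF\) times. When the process
stops,
\begin{equation}
\xi\notin P_k\ \Longrightarrow\
|\{u\in\Gamma(k):A_{uk}\xi\notin U_u\}|>g.
\label{eq:visible}
\end{equation}

Set share \(x\) of \(W_{d_v}\) to one, and set all other shares and all keys
to zero. Let \(\xi_k\) be the resulting broadcast of \(k\), and put
\(\cJ=\{k:\xi_k\notin P_k\}\). For \(k\notin\cJ\) and \(u\in\Gamma(k)\), we
have \(A_{uk}\xi_k\in U_u\).

If \(u\notin\cH\cup\{v\}\), then \(Z_u=0\) and \(S_{d_u}=0\). So
\eqref{eq:dec} gives \(\sum_kA_{uk}\xi_k=0\). If \(k\) is the only neighbor
of such a user in \(\cJ\), it follows that \(A_{uk}\xi_k\in U_u\). Now
\eqref{eq:visible} proves (i). If \(v\notin\cH\cup\Gamma(\cJ)\), then column
\(x\) of \(\Phi_v\) equals \(\sum_kA_{vk}\xi_k\), and each term lies in
\(U_v\). This proves (ii).
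\end{IEEEproof}

\subsection{The Reach of a Share}

Let \(G\) be expanding. Fix an integer \(\tau\) with
\(8+4\ln h\le\tau\le h\) and \(j_\tau\ge1\). Given a set \(\cH\) of users,
build a set \(\cJ_\cH\) as follows. Start with the empty set. While some
sender outside \(\cJ_\cH\) has at least \(2\tau\) neighbors in
\(\cH\cup\Gamma(\cJ_\cH)\), add the first such sender. When the process
stops, put \(\overline\cH=\cH\cup\Gamma(\cJ_\cH)\). This set does not depend
on the demand.

\begin{lemma}[Closure]
\label{lem:closure}
(a) \(|\overline\cH|\le100(h/\tau)^2|\cH|\).

(b) If \(|\cJ|\le j_\tau\) and \(\cJ\) satisfies
Lemma~\ref{lem:prune}(i) with \(g=4\tau\), then \(\cJ\subseteq\cJ_\cH\).
\end{lemma}

\begin{IEEEproof}
(a) If \(|\cH|>\tau j_\tau/2\), the claimed bound exceeds \(K\). Suppose
that \(|\cH|\le\tau j_\tau/2\). Each step adds at most \(h-2\tau\) users to
\(\cH\cup\Gamma(\cJ_\cH)\). After \(j\le j_\tau\) steps, \eqref{eq:exp} gives
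\[
(h-\tau)j\le|\cH|+(h-2\tau)j,
\]
so \(j\le|\cH|/\tau\le j_\tau/2<\lfloor j_\tau\rfloor\). The process
therefore stops after at most \(|\cH|/\tau\) steps, and
\(|\overline\cH|\le(1+h/\tau)|\cH|\).

(b) Suppose that \(\cJ'=\cJ\setminus\cJ_\cH\) is nonempty. Call a user shared
if it has at least two neighbors in \(\cJ'\). A user with \(i\ge2\) such
neighbors contributes \(i-1\ge i/2\) to \(h|\cJ'|-|\Gamma(\cJ')|\), and this
difference is at most \(\tau|\cJ'|\). Hence some \(k\in\cJ'\) has at most
\(2\tau\) shared neighbors. Since \(k\notin\cJ_\cH\), it has at most
\(2\tau-1\) neighbors in \(\overline\cH\). Every neighbor counted in (i) is
shared, lies in \(\overline\cH\), or equals \(v\). There are at most
\(4\tau\) of them, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
Theorem~\ref{thm:all}(a) gives \(M\ge N/(2h)\), so
\(h\sqrt{M/N}\ge\sqrt{h/2}\ge1\). Put
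\[
\tau=\big\lceil15h\sqrt{M/N}\,\big\rceil\le16h\sqrt{M/N}.
\]
It suffices to prove \(R\ge K/(8\tau)\). If \(\tau>h\), this follows from
\(R\ge K/h\), so assume \(\tau\le h\). We have
\(\tau\ge8\sqrt h\ge8+4\ln h\). Also \(\tau\ge15\), so
\(j_\tau\ge K/(4h^2)\ge1\).

Fix distinct requests and apply Lemma~\ref{lem:prune} with \(g=4\tau\). The
scheme is local, so each set \(\cJ\) has at most \(j_\tau\) members.
Lemma~\ref{lem:closure}(b) gives
\(\cH\cup\Gamma(\cJ)\subseteq\overline\cH\). Column \(x\) of \(\Phi_v\)
therefore lies in \(U_v\) unless \(v\in\overline\cH_{d_v,x}\). Since
\(\Phi_v\) has rank \(F\),
\begin{equation}
F\le\dim U_v+|\{x:v\in\overline\cH_{d_v,x}\}|.
\label{eq:rank}
\end{equation}
Sum over \(v\), and average over all demands with distinct entries. Each
\(d_v\) is then uniform on \([N]\). Lemma~\ref{lem:closure}(a) and
\eqref{eq:holders} yield
\begin{align*}
KF&\le4\tau RF+\frac1N\sum_{n,x}|\overline\cH_{n,x}|\\
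&\le4\tau RF+\frac{100h^2M}{\tau^2N}KF\le4\tau RF+\frac{KF}{2}.
\end{align*}
Thus \(R\ge K/(8\tau)\).
\end{IEEEproof}

\subsection{Random Regular Graphs}

Appendix~\ref{app:random} proves the properties that we need.

\begin{lemma}[Typical graphs]
\label{lem:random}
For fixed \(h\ge3\), a uniformly random \(h\)-regular graph has the following
properties with probability tending to one.
\begin{enumerate}
\item[(a)] It is \((2,1/3)\)-separated, and at least \(3K/4\) users have a
ball of radius two that induces a tree.
\item[(b)] It is expanding.
\item[(c)] Let \(g\) be an integer with \(\Lambda\le g\le h\), and let
\(1\le|\cJ|\le K/(4h)\). If every member of \(\cJ\) has at least \(g\)
neighbors in \(\cH\), then \(|\cH|>g|\cJ|/\Lambda\).
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
(a) The lower bound is Theorem~\ref{thm:exp}. For the upper bound, apply
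Theorem~\ref{thm:ach} with \((r,\beta)=(2,1/3)\), and let \(C\) be twice its
constant. Since \(N\ge K>h\), we have \(M\ge C\). The scheme is therefore
three-hop, and it is local once \(K\ge8h^5\).

(b) Put \(g=\lceil32\Lambda hM/N\rceil\). Since \(hM/N\ge1/2\), we have
\(\Lambda\le g\le33\Lambda hM/N\). It suffices to prove \(R\ge K/(2g)\), and
we may assume \(g\le h\) and \(K\ge4h\).

Let \(\cJ^1_\cH\) be the set of senders with at least \(g\) neighbors in
\(\cH\), and put \(\cH^+=\cH\cup\Gamma(\cJ^1_\cH)\). We claim that
\begin{equation}
|\cH^+|\le8h\Lambda|\cH|/g.
\label{eq:plus}
\end{equation}
If \(|\cJ^1_\cH|\le K/(4h)\), then Lemma~\ref{lem:random}(c) gives
\(|\cJ^1_\cH|\le\Lambda|\cH|/g\), and \eqref{eq:plus} follows. Otherwise,
apply that statement to a subset of size
\(\lfloor K/(4h)\rfloor\ge K/(8h)\). It shows that the right side of
\eqref{eq:plus} exceeds \(K\).

Apply Lemma~\ref{lem:prune} with this \(g\), and let \(v\) be a user whose
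ball of radius two induces a tree. In a two-hop scheme, each set \(\cJ\) for
\(v\) lies in this ball. Let \(k\in\cJ\cap\Gamma(v)\). No neighbor of \(k\)
other than \(v\) has a second neighbor in the ball, so (i) forces
\(k\in\cJ^1_\cH\). Hence \eqref{eq:rank} holds for \(v\) with \(\cH^+\) in
place of \(\overline\cH\). Summing over these users and averaging as before
gives
\[
\frac{3K}{4}\le gR+\frac{8h\Lambda M}{gN}K\le gR+\frac K4.
\]
Thus \(R\ge K/(2g)\).
\end{IEEEproof}

\section{Conclusion}

When a few neighbors suffice to identify a user, those neighbors can
cooperate in delivery. On graphs without four-cycles, and on almost all
graphs of a fixed degree, cooperation replaces the factor \(N/M\) in the
load by its square root. On every separated graph, it also brings the
memory needed for secrecy down to order \(N/h\).

The memory threshold is order-optimal over all codes, as is the load on the
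graphs \(G_{r,w}\). On random regular graphs, we have proved the square-root
load order-optimal only among local share-based linear schemes. Whether
other placements, nonlinear delivery, or network-wide cancellation can do
better there remains open. The construction needs the graph to be known at
placement and uses very long files.

\appendices

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

(a) Applying \eqref{eq:sec} to different demands shows that \(Z_u\) is
independent of any \(N-1\) files. The caches of \(u\) and its neighbors
determine its view under every demand, and hence determine the library.
Therefore
\[
(N-1)F=H(W_2,\ldots,W_N\mid Z_u)\le hMF.
\]
For any demand, we also have
\[
F=H(W_{d_u}\mid Z_u)\le\sum_{k\in\Gamma(u)}H(X_k^{\bd}).
\]
Summing over \(u\) gives \(K\le hR\).

(b) Identify a vector \(x\in[w]^r\) with the set
\(\{(i,x_i):i\in[r]\}\subseteq[r]\times[w]\). The users of \(G_{r,w}\) are
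the triples \((\delta,x,t)\) with \(\delta\in\{0,1\}\), \(x\in[w]^r\), and
\(t\in[r]\times[w]\). Join \((0,x,t)\) to \((1,x',t')\) when \(t'\in x\) and
\(t\in x'\). Then \(K=2rw^{r+1}\) and \(h=rw^{r-1}\).

To check separation, draw \(r\) independent uniform neighbors
\((1-\delta,x^l,t^l)\), \(l\in[r]\), of \((\delta,x,t)\). The \(t^l\) are
distinct with probability \(r!/r^r\), and they then determine \(x\).
Independently, \(\bigcap_lx^l=\{t\}\) with probability at least
\(1-(r-1)w^{-(r-1)}\ge1/2\). When both events occur, the tuple identifies
the user.

Put \(\lambda=N/(M+1)\). If \(\lambda<4\), the load bound follows from
\(R\ge K/h\). Otherwise, let \(j=\lfloor(\lambda/4)^{1/r}\rfloor\ge1\) and
\(s=j^r\). Part (a) gives \(\lambda\le h\le w^r\), so \(j\le w\). Choose
\(\delta\), \(t\), and \(j\)-element sets \(D_1,\ldots,D_r\subseteq[w]\)
independently and uniformly. Consider the block of \(s\) users
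\[
\cB=\{(\delta,x,t):x\in D_1\times\cdots\times D_r\}.
\]
Each user belongs to \(\Gamma(\cB)\) with probability
\(\frac12\cdot\frac1w\cdot\frac jw=jh/K\).

Independently draw \(\lceil N/s\rceil\le2N/s\) uniform demand vectors. The
block makes at least \(N\) independent uniform requests, so on average it
asks for at least \(N/2\) distinct files. These files are determined by its
\(s\) caches and the broadcasts of \(\Gamma(\cB)\) under the drawn demands.
Bound their entropy for each outcome and take expectations. This gives
\[
\frac N2\le sM+\frac{2N}{s}\cdot\frac{jh}{K}R.
\]
Since \(sM\le N/4\) and \(j\ge(\lambda/4)^{1/r}/2\),
\[
R\ge\frac Kh\cdot\frac{j^{r-1}}{8}\ge2^{-r-4}\frac Kh\lambda^{1-1/r}.
\]
Averaging this bound with \(R\ge K/h\) completes the proof.

\section{Proof of Lemma~\ref{lem:random}}
\label{app:random}

In the pairing model, each user has \(h\) half-edges, and all half-edges are
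matched uniformly at random. We use three standard facts for fixed \(h\) and
\(K\to\infty\) \cite{Wormald}. The pairing is simple with probability
bounded away from zero, and it is then a uniform \(h\)-regular graph. The
expected number of cycles of any fixed length is bounded. Any fixed graph
with more edges than vertices is absent with probability tending to one. By
the first fact, we may prove (b) and (c) in the pairing model.

(a) Two distinct four-cycles through one user form a graph with more edges
than vertices. So, with probability tending to one, each user lies on at most
one four-cycle. It is then identified by at least \(h(h-1)-2\ge h^2/3\)
ordered pairs. A ball of radius two that does not induce a tree contains a
cycle of length at most five. The expected number of such balls is bounded,
and Markov's inequality gives the second claim.

For the other parts, fix a set \(\cJ\) of size \(j\le K/4\). Reveal the
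partners of its half-edges one at a time. There are at most \(hj\) steps.
Given the past, a step lands in a specified set of \(n\) users with
probability at most \(hn/(hK-2hj)\le2n/K\). If each step is marked with
conditional probability at most \(\pi\), then, for every integer \(t\ge1\),
\begin{equation}
\Pr(\text{at least }t\text{ marks})\le\binom{hj}{t}\pi^t
\le\Big(\frac{ehj\pi}{t}\Big)^t.
\label{eq:tail}
\end{equation}

(b) Fix \(\tau\), and let \(j\le j_\tau\). Mark a step if it lands in
\(\cJ\) or at a user reached earlier. We may take \(\pi=3hj/K\). An unmarked
step adds a new user to \(\Gamma(\cJ)\), and a marked step uses at most two
half-edges of \(\cJ\). A violation of \eqref{eq:exp} thus needs at least
\(\tau j/2\) marks. Put
\[
\gamma_j=\frac{6eh^2j}{\tau K}\le\frac{6e}{50}<\frac1e.
\]
By \eqref{eq:tail}, the violation has probability at most
\(\gamma_j^{\tau j/2}\). There are at most
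\((eK/j)^j\le(e^2h^2/\gamma_j)^j\) choices of \(\cJ\). Since
\(\tau\ge8+4\ln h\), we have \(\gamma_j^{\tau/2-2}\le e^{-2}h^{-2}\). The
total failure probability is at most \(\sum_j\gamma_j^j\). Each term tends
to zero and is at most \(e^{-j}\), so the sum tends to zero. There are at
most \(h\) values of \(\tau\).

(c) Fix \(g\), and let \(j\le K/(4h)\). By enlarging a violating set, we may
assume that \(|\cH|=n:=\lfloor gj/\Lambda\rfloor\), where \(n\ge j\). Mark a
step if it lands in \(\cH\cup\cJ\). We may take \(\pi=4n/K\), and a
violation needs at least \(gj/2\) marks. Put \(\eta_j=hj/K\le1/4\). Since
\(\Lambda>8e\), \eqref{eq:tail} bounds the probability by
\(\eta_j^{gj/2}\). The number of pairs \((\cJ,\cH)\) is at most
\[
(eK/j)^{2n}\le(eh/\eta_j)^{2gj/\Lambda}\le\eta_j^{-gj/4}.
\]
The last step uses \(\ln(1/\eta_j)\ge1\) and \(\Lambda\ge8(2+\ln h)\). The
total failure probability is at most \(\sum_j\eta_j^j\), which tends to zero
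as in (b). There are at most \(h\) values of \(g\).

\begin{thebibliography}{99}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of
caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{JCM} M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of
caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62,
no.~2, 2016.
\bibitem{FLK} H.~Fang, N.~Liu, and W.~Kang, ``Secure D2D coded caching under
radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.
\bibitem{PCC} V.~Ravindrakumar, P.~Panda, N.~Karamchandani, and V.~M.
Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics
Security}, vol.~13, no.~3, 2018.
\bibitem{FLKend} H.~Fang, N.~Liu, and W.~Kang, ``Characterizing the optimal
memory-rate tradeoff in secure coded caching for small buffer or small
rate,'' arXiv:2504.19601, 2025.
\bibitem{ZY} A.~A. Zewail and A.~Yener, ``Device-to-device secure coded
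caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.
\bibitem{FLLK} H.~Fang, Q.~Lu, N.~Liu, and W.~Kang, ``Secure multi-access
coded caching: A lifting approach,'' arXiv:2610.05136, 2026.
\bibitem{ZYcomb} A.~A. Zewail and A.~Yener, ``Combination networks with or
without secrecy constraints: The impact of caching relays,''
arXiv:1712.04930, 2017.
\bibitem{WTJP} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination
networks with end-user-caches: Novel achievable and converse bounds under
uncoded cache placement,'' arXiv:1701.06884, 2017.
\bibitem{WSJTC} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On
optimal load-memory tradeoff of cache-aided scalar linear function
retrieval,'' arXiv:2001.03577, 2020.
\bibitem{PDA} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement
delivery array design for centralized coded caching scheme,'' \emph{IEEE
Trans. Inf. Theory}, vol.~63, no.~9, 2017.
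\bibitem{AARV} B.~Applebaum, B.~Arkis, P.~Raykov, and P.~N. Vasudevan,
``Conditional disclosure of secrets: Amplification, closure, amortization,
lower-bounds, and separations,'' in \emph{Proc. CRYPTO}, 2017.
\bibitem{AA} B.~Applebaum and B.~Arkis, ``On the power of amortization in
secret sharing: \(d\)-uniform secret sharing and CDS with constant
information rate,'' in \emph{Proc. TCC}, 2018.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{CFKR} A.~Coja-Oghlan, U.~Feige, M.~Krivelevich, and D.~Reichman,
``Contagious sets in expanders,'' in \emph{Proc. SODA}, 2015.
\bibitem{BM} G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in
\emph{Proc. CRYPTO}, 1984.
\bibitem{Wormald} N.~C. Wormald, ``Models of random regular graphs,'' in
\emph{Surveys in Combinatorics, 1999}. Cambridge Univ. Press, 1999.
\end{thebibliography}
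\end{document}
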